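# Sending a Message Past $T$ Oblivious Bit Flips on a Shared Channel with $O(L+\log^2 T)$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice has an $L$-bit message for Bob. They share a synchronous two-way binary channel but no secret, and either of them may sleep in any step. An oblivious adversary, who sees neither what is sent nor when, flips a finite but unknown number $T$ of bits. Previous algorithms send a number of bits linear in $T$, and this has been regarded as optimal.

We make the dependence on $T$ exponentially smaller when the channel is *shared*, meaning that two players who listen in the same step hear the same bit. Fix any constants $\beta,\gamma>0$. Outside a failure event of probability at most $\delta$, our algorithm delivers the message and terminates, and the expected number of steps in which anyone sends or listens is
$$(1+\gamma)L+O\Big(\log^2\frac{L+T}{\delta}\Big).$$
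The expected time is $O\big((L+T)^{1+\beta}\log\frac{L+T}{\delta}\big)$. The same bounds hold for simulating any $L$-bit interactive protocol with a fixed speaking order. We prove that $\Omega(L+\log T)$ steps of sending or listening are necessary. If instead each direction has its own noise, we show that the optimal dependence on $T$ is $\sqrt T$, up to logarithmic factors.

## 1 Introduction

Must Alice and Bob pay for every bit that an adversary flips? Aggarwal, Dani, Hayes and Saia [1] showed how to deliver an $L$-bit message with error $\delta$ when the number $T$ of flips is unknown. Their algorithm sends
$$L+O\big(T+\min(T+1,L/\log L)\log(L/\delta)\big)$$
bits. For $T=\Omega(L)$ and polynomially small $\delta$ this is $L+O(T)$, which they describe as asymptotically optimal.

The term $T$ is indeed necessary for *time*, because the adversary can randomize the first $\Theta(T)$ steps. However, the model of [1] allows the channel to be silent, so the players could try to wait the adversary out. The difficulty is that they must resume at the same moment, and the adversary can jam any moment fixed in advance. Choosing a secret moment seems to require the communication that is being jammed. In radio networks this circularity is broken with the birthday paradox, and the resulting cost of about $\sqrt T$ is optimal there [12].

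We show that on a bit-flipping channel it can be broken at polylogarithmic cost. Our *cost* counts every step in which some player sends or listens, so it also bounds the number of bits that our algorithms send. The adversary is oblivious. As in [8], expectations exclude a failure event of probability $\delta$. Section 1.2 gives the definitions. Throughout, $\gamma,\delta\in(0,1/2]$, logarithms are binary, and
$$\Lambda=\log\frac{L+T}{\gamma\delta}.$$

**Theorem 1.1.** *Fix $\beta\in(0,1]$. For all $\gamma$ and $\delta$, there is an algorithm that simulates any protocol of length $L$ on a shared channel, against $T$ oblivious flips, with error $\delta$, expected cost*
$$(1+\gamma)L+O\big(\Lambda^2+\gamma^{-1}\Lambda\log\Lambda\big),$$
*and expected time $O(\gamma^{-3}\Lambda\,(L+T)^{1+\beta})$. The players need not know $L$ or $T$, and share no randomness.*

For example, suppose $L$ is known and $\delta$ is polynomially small in $L$, and take $\gamma=L^{-1/4}$. Then the algorithm sends $L+o(L)$ bits for all $T=2^{o(\sqrt L)}$. The bound of [1] gives $L+o(L)$ only for $T=o(L/\log L)$.

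The main idea is to let the noise tell Alice where to listen. She listens for $n$ steps, reads the result as the address of one of $2^n$ later slots, and checks whether that slot is quiet. If Bob also listens to the address, he learns where she will be and can send random bits there. No oblivious flips can reliably make those bits look quiet. If Bob instead overwrites the address with random bits, she goes to a slot that nobody can predict. That slot is probably quiet once $2^n\gg T$. Thus Bob can convey one bit at cost $O(\log T)$, even if every step in which he transmits is jammed.

This idea needs both listeners to hear the same bit. The silence convention of [1, 8] specifies a single received bit per step, but [1] also speaks of a channel in each direction. We therefore treat that reading too. The linear term can still be avoided.

**Theorem 1.2.** *Fix $\gamma$. For all $\delta$, there is an algorithm that simulates any protocol of length $L$ on separate links, against $T$ oblivious flips, with error $\delta$, expected cost $(1+\gamma)L+O(\Lambda^{3/2}\sqrt T+\Lambda^3)$, and expected time $O(\Lambda(L+T)^2)$. The players need not know $L$ or $T$, and share no randomness.*

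**Theorem 1.3.** *Suppose an algorithm sends $L$-bit messages with error $1/5$ and expected cost at most $C$ against every oblivious adversary with at most $T$ flips. Then $C\ge L-2$. Moreover, $C=\Omega(\log T)$ on a shared channel, and $C=\Omega(\sqrt T)$ on separate links. This holds even if both players know $L$ and $T$.*

So for constant error, the dependence on $T$ lies between $\log T$ and $\log^2T$ on a shared channel, and is $T^{1/2+o(1)}$ on separate links.

### 1.1 Related Work

**Unknown Noise.** Interactive coding began with Schulman [14]. Dani, Hayes, Movahedi, Saia and Young [8] introduced the setting of unknown $T$, achieved $L+O(\sqrt{L(T+1)\log L}+T)$ bits, and proved that an adversary who sees the channel cannot be tolerated. Fargion, Gelles and Gupta [9] achieved $O(L+T)$ with error $2^{-\Omega(L)}$. They note that this is tight when someone transmits in every round. Gelles and Iyer [11] obtained $2L+4T$ for erasures.

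These algorithms and that of [1] finish sooner than ours. The cost of [1] is also smaller when $T$ is small, and that of [9] can be smaller when $\delta$ is exponentially small. Our improvement is in how the cost grows with $T$. From [8] we take the ideas of verifying a transcript in chunks and of terminating on silence.

**Resource-Competitive Communication.** King, Saia and Young [13] showed that two radios can exchange a packet at cost $O(T^{0.62})$ when $T$ slots are jammed. Gilbert, King, Pettie, Porat, Saia and Young [12] obtained $\Theta(\sqrt T)$ for authenticated messages and constant error. In those models the jammer is adaptive, and a jammed slot is heard as noise with no content. Their lower bound therefore does not conflict with Theorem 1.1. Our Theorem 1.2 uses their birthday technique, and Theorem 1.3 adapts the threshold jammer of [12].

**Communication without Shared Keys.** Uncoordinated frequency hopping [15] establishes keys under jamming through chance meetings. Integrity codes [5] exploit the fact that a random signal cannot be cancelled. Correlated observations are known to help against jamming [2, 6], but there they come from a source outside the jammer's control. Here the common observation is chosen by the adversary. To our knowledge, the signalling method above is new.

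### 1.2 Formal Model

*Initial State.* A *protocol* $\pi$ is a deterministic two-party protocol for a noiseless channel. The speaker of the $i$th bit is fixed in advance. That bit is a function of the speaker's input and the preceding bits, defined for all strings of preceding bits. Whether a transcript is complete can be told from the transcript alone, and we extend complete transcripts with zeros. Let $L\ge1$ be the length of the transcript on the actual inputs. Both players must output it and terminate. They have private coins only.

To send a message, Alice uses the protocol in which she transmits a self-delimiting encoding of it. The extra $O(\log L)$ bits are absorbed in our bounds.

*Channel steps.* The players have a common clock. In each step, a player sends a bit, listens, or sleeps. A player who has not terminated is *running*, and one who has terminated sleeps forever. The *cost* is the number of steps in which at least one player is awake. The *time* is the step at which the last player terminates.

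*The Adversary.* The adversary knows the algorithm and the inputs. Before the execution, it fixes a set $E$ of $T$ steps and a sequence of bits $z_1,z_2,\dots$. If exactly one player sends in step $t$, the *value* of the step is the bit sent, flipped if $t\in E$. As in [9], the choice of $E$ is independent of the players' coins. In particular, the adversary cannot sense when they are awake.

*Silence on the channel.* A step is *silent* if nobody sends. We use the convention of [1, 8]. If $t$ is the first step of a maximal run of silent steps, its value is $z_t$, at no charge to the adversary. Each later step $t$ of the run has the value of step $t-1$, flipped if $t\in E$.

*Shared channel and separate links.* On a *shared channel*, every player who listens in a step hears its value. With *separate links*, there is one copy of the channel for each direction, each with its own $E$ and $z$, and $T$ is the total number of flips. A player sends on one link and listens on the other.

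*Guarantees.* An algorithm has *error $\delta$ and expected cost $C$* if, for all inputs and all noise with the given number of flips, there is an event $G$ with three properties: $\Pr[G]\ge1-\delta$; on $G$, both players terminate with the correct output; and $\mathbb E[\text{cost}\mid G]\le C$. Expected time is conditioned on the same event. In our algorithms the players never send simultaneously on $G$, so the number of bits sent is at most the cost.

### 1.3 Paper organization

Section 2 describes the algorithm for a shared channel, and Section 3 proves Theorem 1.1. Section 4 replaces one subroutine to prove Theorem 1.2. Section 5 proves the lower bounds, and Section 6 lists open problems.

## 2 Shared Channel

The algorithm runs in rounds of growing length, on a timetable fixed in advance. Each round consists of a *meeting* and a *conversation*. In the meeting, Bob tries to tell Alice a secret starting time and tests whether she is still running. In the conversation, they wake at that time and simulate $\pi$ for as long as they make steady progress. Players sleep whenever no action is specified.

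### 2.1 Notation

*Parameters.* Let $g$ be the smallest odd integer with $g\ge20/\gamma$. Let $n_1=1$ and $n_{j+1}=\lfloor(1+\beta/8)n_j\rfloor+1$. Round $j$ uses
$$N_j=2^{n_j},\qquad k_j=2n_j+\lceil\log(g/\delta)\rceil+4,\qquad B_j=gk_j.$$
We drop the subscript when the round is clear. We also allow $\beta=0$, which gives $n_j=j$. Since $(1+\beta/8)^4\le1+\beta$ for $\beta\in[0,1]$, we have
$$n_{j+1}\ge n_j+1,\qquad n_{j+4}\le(1+\beta)n_j+5.\tag{2.1}$$
We identify $\{0,1\}^n$ with $\{0,\dots,N-1\}$.

*Slots.* A *slot* is an interval of steps, and a *window* is a sequence of consecutive slots. A string is *constant* if all its bits are equal. A slot is *noisy* if some step of it, other than the first, is flipped on the link being listened to. "Random bits" are always fresh and uniform. We use two immediate facts throughout.

- A slot in which the link is silent is heard as a constant string if and only if it is not noisy.
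- If a player sends $\ell$ random bits, the listener hears a uniform string. It is constant with probability $2^{1-\ell}$.

*Error-correcting Codes.* We use the following standard result.

**Theorem 2.1** ([10]). *There is a constant $c$ such that, for every $\ell$, some efficient code maps $\ell$ bits to $m$ bits, with $\ell\le m\le c\ell$, and corrects any $m/10$ errors.*

For $u\in\{0,1\}^n$, let $\mathrm{Enc}(u)$ be the encoding of $u$ padded with zeros to $100k$ bits. Its length $m$ satisfies $100k\le m=O(k)$.

*Check.* This procedure compares a string $x$ held by a *prover* with a string $x'$ held by a *verifier*. The strings have the same known length, at most $gk$. Pad $x$ with zeros, view it as $(x_1,\dots,x_g)\in GF(2^k)^g$, and put
$$f_x(\alpha)=\alpha^{g+2}+\sum_{i=1}^g x_i\alpha^i.$$
The verifier sends a random $\alpha\in GF(2^k)$. The prover hears $\tilde\alpha$ and replies with $f_x(\tilde\alpha)$. The verifier accepts if the reply heard equals $f_{x'}(\alpha)$. This takes $2k$ steps.

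The polynomial is the one used in algebraic manipulation detection codes [7]. Letting the verifier choose $\alpha$ keeps the test sound when the prover is asleep.

### 2.2 Algorithm overview

A *signal* conveys one bit from Bob to Alice. It occupies $n$ steps, called the *pointer*, followed by a window of $N$ slots of 8 steps each.

> **Algorithm 1: Signal**
>
> - *Alice* listens to the pointer and hears $y\in\{0,1\}^n$. She listens to slot $y$. She records 0 if it is constant, and 1 otherwise.
> - *Bob, to signal 1,* listens to the pointer, hears $y$, and sends 8 random bits in slot $y$.
> - *Bob, to signal 0,* sends $n$ random bits during the pointer. He then listens to a uniformly random slot, and raises an *alarm* if it is not constant.

An alarm is a private flag that lasts for the current round. It warns Bob that Alice may have misunderstood him.

> **Algorithm 2: Meeting**
>
> 1. Bob picks a uniform $u\in\{0,1\}^n$ and signals the $m$ bits of $\mathrm{Enc}(u)$.
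> 2. Alice decodes her record to $\tilde u\in\{0,1\}^n$, taking $\tilde u=0$ if decoding fails.
> 3. *Roll call.* In a window of $N$ slots of $k$ steps, Alice sends $k$ random bits in slot $\tilde u$, and Bob listens to slot $u$.
> 4. If Bob hears a constant string and has raised no alarm, he terminates.

The conversation uses the following state, which persists across rounds. Alice holds a verified transcript $V_A$ and a bit $a$. Bob holds a verified transcript $V_B$, a pending chunk $W$, and a bit $b$. Initially the strings are empty and $a=b=0$. The two bits work as in the alternating bit protocol [3]. When Bob terminates, he outputs the complete transcript at the start of the concatenation $V_BW$, if there is one.

The conversation occupies $2N$ *frames*, numbered from 0. Each frame has $B+4k+1\le(g+5)k$ steps.

> **Algorithm 3: Frame**
>
> 1. Alice sends $a$, and Bob hears $a'$.
> 2. They run Check, with Alice proving $a$ and Bob verifying $a'$. If Bob rejects, he sleeps for the rest of the frame. If he accepts and $a'\ne b$, he sets $V_B\leftarrow V_BW$ and $b\leftarrow a'$, and the frame is *productive for Bob*.
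> 3. They run the next $B$ bits of $\pi$, Alice continuing from $V_A$ and Bob from $V_B$. Alice records the bits she sends and hears as $U$. Bob records his as $W$, overwriting its old value.
> 4. They run Check, with Bob proving $W$ and Alice verifying $U$. If Alice accepts, she sets $V_A\leftarrow V_AU$ and $a\leftarrow1-a$, and the frame is *productive for Alice*.
> 5. If $V_A$ begins with a complete transcript, Alice outputs it and terminates.

Alice attends consecutive frames starting at frame $\tilde u$, and Bob does so starting at frame $u$. After attending $i$ frames, a player *drops out* if $i=N$, or if more than $1+i/g$ of those frames were unproductive for that player. A player who drops out sleeps until the next round.

### 2.3 Example Run

Suppose the players reach a round with $n=20$, in which the adversary has placed 1000 flips.

1. When Bob signals 1, both players hear the same pointer $y$. The adversary may know $y$ and flip bits in slot $y$. Alice still records 1 with probability $127/128$.
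2. When Bob signals 0, Alice visits a uniform slot. At most 1000 of the $2^{20}$ slots are noisy, so she records 0 with probability above $0.999$.
3. The code corrects the few wrong signals, and Alice learns $u$. Bob hears her in the roll call and stays.
4. Both sleep until frame $u$. For most values of $u$, flips are sparse from that frame onward. Alice verifies the rest of the transcript and terminates.
5. In the next round, Bob most likely raises no alarm and hears nothing in the roll call. He terminates too.

## 3 Analysis

Fix the inputs and the noise. There are two kinds of bad event.

1. *False Acceptance.* In some frame, a verifier accepts although the prover is asleep or holds a different string.
2. *Early Exit.* Bob terminates while Alice is running.

Let $G$ be the event that no bad event ever occurs. Let $H_j$ be the event that, at the start of round $j$, Bob is running and no bad event has occurred.

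Among the lemmas below, only Lemma 3.2 uses the shared channel. The others hold with separate links too, for any meeting that picks a fresh uniform $u$ and satisfies (M1)–(M3).

### 3.1 Correctness and Termination

**Lemma 3.1.** *Condition on any history before a Check. If the prover is asleep or $x\ne x'$, the verifier accepts with probability at most $(g+2)2^{-k}$. If the prover takes part, $x=x'$, and no step is flipped, the verifier accepts.*

*Proof.* The second claim is clear. If the prover is asleep, the reply steps are silent. Their values depend only on the noise and the time of the last transmission, so the reply is independent of $\alpha$. The polynomial $f_{x'}$ takes any given value at most $g+2$ times.

If the prover takes part, the flips add fixed field elements $\Delta$ and $\Delta'$ to the challenge and the reply. The verifier accepts exactly when $\alpha$ is a root of
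$$f_x(\alpha+\Delta)+\Delta'-f_{x'}(\alpha).$$
If $\Delta\neq0$, the coefficient of $\alpha^{g+1}$ is $(g+2)\Delta$, which is nonzero because $g$ is odd. If $\Delta=0$ and $x\ne x'$, some coefficient $x_i-x_i'$ is nonzero. In both cases there are at most $g+1$ roots. ∎

**Lemma 3.2.** *Condition on any history before a round in which Bob is running. The meeting has the following properties.*

- **(M1)** *If Alice is running, Bob terminates with probability at most $2gN2^{-k}$.*
- **(M2)** *If Alice is running, then $\tilde u\ne u$ with probability at most $5(T+1)/N$.*
- **(M3)** *If Alice has terminated, Bob fails to terminate with probability at most $5(T+1)/N$.*

*Proof.* Fix $u$. Let $\mu_i$ be the fraction of noisy slots in the window of the $i$th signal. Let $\sigma$ be the sum of $\mu_i$ over the signals that carry 0. The windows are disjoint, so $\sigma\le T/N$.

Condition on everything before the $i$th signal. If it carries 1, both players hear the same pointer and go to the same slot. Alice then errs with probability $2^{-7}$. If it carries 0, Alice's pointer is uniform and the whole window is silent. She then errs with probability $\mu_i$. In this second case Bob raises an alarm with probability $\mu_i$, whether or not Alice is running.

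Suppose Alice is running, and let $Z$ be the number of signals she gets wrong. Multiplying conditional expectations gives $\mathbb E[2^Z]\le\exp(\sigma+m/128)$. If $\sigma\le m/100$, then Markov's inequality gives
$$\Pr[\tilde u\ne u]\le\Pr[Z>m/10]\le e^{m/100+m/128}\,2^{-m/10}\le e^{-m/20}\le2^{-k}.\tag{3.1}$$
If $\sigma>m/100$, then Bob raises no alarm with probability at most $e^{-\sigma}\le2^{-k}$. In either case,
$$\Pr[\text{no alarm and }\tilde u\ne u]\le2^{-k}.$$
When $\tilde u=u$, Bob hears a constant roll call with probability $2^{1-k}$. So he terminates with probability at most $3\cdot2^{-k}$, which proves (M1).

Property (M2) is trivial if $T>N$. Otherwise $\sigma\le1\le m/100$, and (3.1) gives the bound $2^{-k}\le1/N$.

For (M3), an alarm has probability at most $T/N$ for every $u$. The roll call window is silent, and its slot $u$ is noisy with probability at most $T/N$ over the choice of $u$. If neither event happens, Bob terminates. ∎

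**Lemma 3.3.** *Until a bad event occurs, the following holds between frames. The string $V_A$ is a prefix of the true extended transcript, and either*

1. *$a=b$ and $V_A=V_B$, or*
2. *$a\ne b$ and $V_A=V_BW$.*

*Consequently, on $G$ every output is correct.*

*Proof.* Case 1 holds initially, and meetings do not change this state. Consider a frame. If Bob is absent or rejects in line 2, his state is unchanged. He is then asleep in line 4, so Alice does not accept, and her state is unchanged too.

If Bob accepts in line 2, then Alice is present and $a'=a$. From either case, line 2 leaves $a=b$ and $V_A=V_B$. If Alice then rejects, case 1 holds. If she accepts, then $U=W$ and case 2 holds. Each bit of this common string was computed by its speaker from the common preceding bits. By induction on the position, it is the true continuation of $V_A$.

Alice's output is therefore correct. She terminates just after accepting, so case 2 holds at that moment. On $G$, Bob is still running then and never accepts again. His output is thus read from $V_BW=V_A$. ∎

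Call a frame *clean* if it contains no flip. Call $u\in\{0,\dots,N-1\}$ a *good start* if, for every $1\le i\le N$, at most $i/(2g)$ of the frames $u,\dots,u+i-1$ are unclean. The next lemma is the usual covering proof of the one-sided maximal inequality.

**Lemma 3.4.** *In any round, at most $2gT$ starts are not good.*

*Proof.* A start that is not good begins an interval of frames whose length is less than $2g$ times its number of unclean frames. Take such an interval for the smallest such start. Repeat with the smallest such start beyond that interval, and so on. The chosen intervals are disjoint and cover all starts that are not good. Together they contain at most $T$ unclean frames, so their total length is at most $2gT$. ∎

**Lemma 3.5.** *Let $X=3g(L+T)$. For every $j\ge1$, we have $\Pr[H_{j+4}]\le4(X/N_j)^3$.*

*Proof.* Call round $j$ *wasted* if $H_j$ holds and, during the round, nobody terminates and no bad event occurs. We claim that, given any earlier history, a round is wasted with probability at most $X/N$.

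This is trivial if $N<L$, and it follows from (M3) if Alice has terminated. Otherwise, by (M2) and Lemma 3.4, we have $\tilde u=u$ and $u$ is a good start, except with probability
$$\frac{5(T+1)+2gT}{N}\le\frac XN.$$
Suppose that both hold and that the round is nevertheless wasted.

Assume both players attend the first $i$ frames from $u$, and let $d_i\le i/(2g)$ of these frames be unclean. Every clean one is productive for Alice, and leaves $a\ne b$. Hence a clean frame that follows a clean frame is productive for Bob. So Alice has at most $d_i$ unproductive frames, and Bob has at most $1+2d_i\le1+i/g$.

By induction, both attend $N$ frames. At least $N/2$ of these are productive for Alice, and they add at least $NB/2\ge L$ bits to $V_A$. By Lemma 3.3 she terminates. This contradiction proves the claim.

If $H_{j+4}$ holds, then only Alice can have terminated during rounds $j,\dots,j+3$. So at least three of these four rounds are wasted. A union bound over the four triples completes the proof. ∎

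### 3.2 Probability of Failure

**Lemma 3.6.** *We have $\Pr[G]\ge1-\delta/2$. Almost surely on $G$, both players terminate with the correct output.*

*Proof.* In each round, each player attends at most $N$ frames and verifies once per frame. Recall that $2^k\ge16N^2g/\delta$. By Lemma 3.1 and (M1), a bad event occurs in the round with probability at most
$$\big(2N(g+2)+2gN\big)2^{-k}\le6gN2^{-k}\le\frac{\delta}{2N}.$$
Since $N_j\ge2^j$, the sum over all rounds is at most $\delta/2$.

By Lemma 3.5, $\Pr[H_j]\to0$. So almost surely on $G$, Bob terminates, and Alice has terminated before him. Lemma 3.3 shows that their outputs are correct. ∎

From now on we remove the null set of nonterminating executions from $G$.

### 3.3 Cost to the algorithm

**Lemma 3.7.** *On $G$, if Bob terminates in round $R$, the conversations cost at most $(1+\gamma)L+O\big(\sum_{j\le R}gk_j\big)$ in total.*

*Proof.* Suppose a player attends $i$ frames in a round, and $p$ of them are productive for that player. The player did not drop out after $i-1$ frames, so $i-p\le2+i/g$. Hence $i\le(1+2/g)(p+2)$.

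Let $P_j$ be the number of frames productive for Alice in round $j$. Bob attends all of them. Each frame productive for Bob turns $a\ne b$ into $a=b$ in line 2, and only an acceptance by Alice reverses this. So at most $P_j+1$ frames are productive for Bob. The number of frames attended by at least one player is therefore at most
$$(1+2/g)(2P_j+5)-P_j\le(1+4/g)P_j+6.$$

Each frame has at most $(1+5/g)B_j$ steps. Alice stops as soon as $|V_A|\ge L$, so $\sum_jP_jB_j\le L+B_R$. Finally, $(1+4/g)(1+5/g)\le1+10/g\le1+\gamma$. ∎

We now sum over rounds. Let $j_0$ be the first round with $N_j\ge X$, and note that $j_0\ge2$. For $j\ge j_0$, put $s_j=\log(N_j/X)$. These numbers are nonnegative and increase by at least 1 each round. By Lemma 3.5, for any $w_j\ge0$,
$$\sum_jw_j\Pr[H_j]\le\sum_{j\le j_0+3}w_j+4\sum_{j\ge j_0}8^{-s_j}w_{j+4}.\tag{3.2}$$
By (2.1),
$$\begin{aligned}
N_j&\le32X^{1+\beta}, & k_j&=O(\Lambda) &&\text{for } j\le j_0+3,\\
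N_{j+4}&\le32(X2^{s_j})^{1+\beta}, & k_{j+4}&=O(\Lambda+s_j) &&\text{for } j\ge j_0.
\end{aligned}\tag{3.3}$$

On $G$, round $j$ is executed exactly when $H_j$ holds. Also, $H_j$ is determined before round $j$, and $\Pr[G]\ge1/2$. Suppose a nonnegative quantity incurred in round $j$ has expectation at most $w_j$ given any earlier history. Then its expected total over the executed rounds, conditioned on $G$, is at most twice the right side of (3.2).

*Proof of Theorem 1.1.* Lemma 3.6 gives the error bound. A meeting costs at most $m(n+16)+2k=O(nk)$. By Lemma 3.7, the cost beyond $(1+\gamma)L$ is therefore at most $w_j=O(n_jk_j+gk_j)$ per round.

The numbers $n_j$ grow by a factor of at least $1+\beta/8$ per round. Hence $j_0=O(\log\Lambda)$ and $\sum_{j\le j_0+3}n_j=O(\Lambda)$. The first sum on the right of (3.2) is thus $O(\Lambda^2+g\Lambda\log\Lambda)$. The second is
$$O\Big(\sum_{j\ge j_0}8^{-s_j}\big((\Lambda+s_j)^2+g(\Lambda+s_j)\big)\Big)=O(\Lambda^2+g\Lambda).$$
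This proves the cost bound.

Round $j$ lasts $O(gk_jN_j)$ steps. With these weights, (3.3) and $1+\beta\le2$ bound (3.2) by
$$O\Big(gX^{1+\beta}\Big(\Lambda+\sum_{j\ge j_0}2^{-s_j}(\Lambda+s_j)\Big)\Big)=O\big(\gamma^{-3}\Lambda(L+T)^{1+\beta}\big).\qquad∎$$

For $\beta=0$ and constant $\gamma$, the same calculation has $j_0=O(\Lambda)$. It gives expected cost $(1+\gamma)L+O(\Lambda^3)$ in expected time $O(\Lambda(L+T))$.

## 4 Separate Links

With separate links, Bob cannot learn Alice's pointer by listening, so the players must find each other by chance. Termination also becomes harder. Bob cannot sample the noise that Alice hears, so he cannot tell whether she has left or has only failed to hear him.

We handle this by letting Alice answer in *every* roll call slot when Bob's transmission arrives damaged. This is expensive. However, to provoke it, the adversary must hit one secret slot among $N^2$.

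### 4.1 Algorithm Overview

Set $\beta=0$, keep the conversation unchanged, and replace Algorithm 2 by the following.

> **Algorithm 4: Meeting on separate links**
>
> 1. Alice picks a uniform $v\in\{0,1\}^{2n}$, and Bob picks a uniform $u\in\{0,1\}^n$.
> 2. *Invitation.* This window has $N$ slots of $k+2n$ steps. Each player marks each slot independently with probability $p=\min(1,\sqrt{2k/N})$. In each slot she marks, Alice sends $k$ random bits and then $v$. In each slot he marks, Bob listens and adds the last $2n$ bits to a set $\mathcal L$, initially empty.
> 3. In the same window, Bob listens to $8k$ slots sampled uniformly with replacement. He raises an alarm if at least $2k$ of the samples are not constant.
> 4. *Reply.* This window has $N^2$ slots of $3k+n$ steps. In every slot whose index is in $\mathcal L$, Bob sends $k$ random bits, sends $u$, and acts as prover for $u$ in Check. Alice attends only slot $v$. She listens to $k+n$ bits, lets $\tilde u$ be the last $n$, and verifies $\tilde u$. She is *disturbed* if the first $k$ bits are not constant and she rejects.
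> 5. *Roll call.* This window has $N$ slots of $k$ steps. Alice sends random bits in every slot if she is disturbed, and otherwise only in slot $\tilde u$. Bob listens to slot $u$.
> 6. If Bob hears a constant string and has raised no alarm, he terminates.

### 4.2 Probability of Failure

**Lemma 4.1.** *On separate links, Algorithm 4 satisfies (M1)–(M3).*

*Proof.* Suppose Alice is running. First assume that at most half of the invitation slots are noisy. If both players mark a slot that is not noisy, then $v\in\mathcal L$. Hence
$$\Pr[v\notin\mathcal L]\le(1-p^2)^{N/2}\le e^{-k}.\tag{4.1}$$

Now assume that more than half are noisy. By Hoeffding's inequality, at least $2k$ of the samples are noisy, except with probability $e^{-k}$. Except with probability $2N2^{-k}$, every slot in which Alice sends carries a nonconstant string. If both statements hold, Bob raises an alarm. So in either case,
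$$\Pr[\text{no alarm and }v\notin\mathcal L]\le(2N+1)2^{-k}.$$

Suppose $v\in\mathcal L$. The first $k$ bits Alice hears in slot $v$ are constant with probability $2^{1-k}$. By Lemma 3.1, she accepts a wrong $\tilde u$ with probability at most $(g+2)2^{-k}$. If neither happens, then either she accepts $\tilde u=u$ or she is disturbed. In both cases she sends in roll call slot $u$, and Bob hears a constant string with probability $2^{1-k}$. In total, he terminates with probability at most
$$(2N+g+7)2^{-k}\le2gN2^{-k}.$$
This proves (M1).

Property (M2) is trivial if $T\ge N/2$. Otherwise (4.1) applies. Reply slot $v$ contains a flip with probability at most $T/N^2$. If it contains none and $v\in\mathcal L$, then $\tilde u=u$. So $\Pr[\tilde u\ne u]\le e^{-k}+T/N^2\le(T+1)/N$.

For (M3), Bob's incoming link is silent. The expected number of nonconstant samples is at most $8kT/N$, so an alarm has probability at most $4T/N$. Roll call slot $u$ is noisy with probability at most $T/N$. ∎

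It follows that Lemmas 3.3–3.7 and the bounds (3.2) and (3.3) apply to the new algorithm.

### 4.3 Number of bits sent

*Proof of Theorem 1.2.* Run the algorithm with $\gamma/2$ in place of $\gamma$, so that $g$ is a constant. Lemma 3.6 gives the error bound.

All slots in a meeting have length $O(k)$. Each player marks at most $\sqrt{2kN}$ slots in expectation, and $|\mathcal L|$ is at most the number that Bob marks.

If reply slot $v$ contains no flip, Alice is not disturbed: she accepts if $v\in\mathcal L$, and otherwise she hears a constant string. So she is disturbed with probability at most $\min(1,T/N^2)$, and she then pays $Nk$. Given any earlier history, the expected cost of a meeting is therefore
$$O\big(k^{3/2}\sqrt N+k^2+k\min(N,T/N)\big).$$
This also covers the term $O(gk)$ in Lemma 3.7.

Since $N_j=2^j$, the last term sums over all rounds to $O(\Lambda\sqrt T)$. By (3.2) and (3.3), the other terms contribute $O(\Lambda^{3/2}\sqrt{L+T}+\Lambda^3)$. By the AM–GM inequality, a term $O(\Lambda^{3/2}\sqrt L)$ is at most $\gamma L/2+O(\Lambda^3)$. Adding the $(1+\gamma/2)L$ from Lemma 3.7 gives the cost bound.

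Round $j$ lasts $O(k_jN_j^2)$ steps. With these weights, (3.2) and (3.3) give expected time $O(\Lambda X^2)=O(\Lambda(L+T)^2)$. ∎

## 5 Lower Bounds

As in [12] (see also [4]), the adversary jams the steps in which both players are likely to be awake. On a shared channel, the noise itself can correlate their schedules. We deal with this by accounting for every string that each player could hear.

**Lemma 5.1.** *Let $S\ge1$ be an integer, and let Alice's message $M$ be uniform over two values. Put $K=S2^S$ for a shared channel and $K=S$ for separate links. For every algorithm, there is a random oblivious noise pattern with at most $20K^2$ flips per link such that*
$$\Pr[\text{Bob outputs }M\text{ and the cost is at most }S]\le3/5.$$

*Proof.* Stop each player just before his or her $(S+1)$st awake step. This does not affect executions of cost at most $S$. So it suffices to bound the probability that Bob outputs $M$ in the modified algorithm.

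*Jamming.* To jam a set $J$ of steps on a link, choose $z_t$ independently and uniformly for $t\in J$, and put $z_t=0$ for all other $t\ge0$. Let $E=\{t:z_t\ne z_{t-1}\}$, so that $|E|\le2|J|$. Every silent step $t$ then has value $z_t$. A step in which the bit $x$ is sent has value $x\oplus z_{t-1}\oplus z_t$. If both players send on the shared channel, nobody listens, and we define the value to be $z_t$. With separate links, we jam the same set $J$ independently on both.

For each link, let $\zeta_t$ be the value of step $t$ if $t\in J$, and let $\zeta_t=0$ otherwise. For $t\in J$, this value is the fresh bit $z_t$ plus a function of $M$, the players' coins and the earlier noise. Hence the bits $\zeta_t$ with $t\in J$ are uniform, mutually independent, and independent of $M$ and the coins.

*The isolated execution.* Run the players with the same $M$ and coins, but let a player who listens in step $t$ hear the bit $\zeta_t$ of the incoming link. In this isolated execution, Bob's output is independent of $M$. The isolated and real executions agree until the first step outside $J$ in which both players are awake. Let $q_t$ be the probability that both are awake in step $t$ of the isolated execution. Then
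$$\Pr[\text{Bob outputs }M]\le\frac12+\sum_{t\notin J}q_t.\tag{5.1}$$

*Choosing $J$.* We will define $a_t,b_t\ge0$ with $q_t\le a_tb_t$, $\sum_ta_t\le K$ and $\sum_tb_t\le K$, and take
$$J=\{t:\sqrt{a_tb_t}>1/(10K)\}.$$
By Cauchy–Schwarz, $\sum_t\sqrt{a_tb_t}\le K$. So $|J|\le10K^2$ and $\sum_{t\notin J}q_t\le K/(10K)=1/10$. Together with (5.1), this proves the lemma.

For separate links, let $a_t$ and $b_t$ be the probabilities that Alice and Bob, respectively, are awake in step $t$ of the isolated execution. They depend only on $J\cap\{1,\dots,t-1\}$, so $J$ is well defined by recursion on $t$. The isolated players are independent, so $q_t=a_tb_t$. Each sum is at most $S$.

For a shared channel and $s\in\{0,1\}^S$, let $a_t(s)$ be the probability that Alice is awake in step $t$ when the successive bits she hears are those of $s$. This probability is over $M$ and her coins. Define $b_t(s)$ in the same way over Bob's coins, and put $a_t=\sum_sa_t(s)$ and $b_t=\sum_sb_t(s)$. Each of these sums over $t$ to at most $S2^S$.

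If both players are awake in step $t$, then some string $s$ wakes Alice at $t$ and some string $s'$ wakes Bob at $t$. For fixed $s$ and $s'$ these two events are independent. A union bound gives $q_t\le a_tb_t$. ∎

*Proof of Theorem 1.3.* Let $S=\max(1,\lceil5C\rceil)$, and restrict the algorithm to two messages. By Markov's inequality, against any noise with at most $T$ flips, it is correct and costs at most $S$ with probability at least $(4/5)^2>3/5$. Lemma 5.1 therefore forces $T<20S^24^S$ on a shared channel, and $T<40S^2$ on separate links. These give $C=\Omega(\log T)$ and $C=\Omega(\sqrt T)$.

For the remaining bound, let $M$ be uniform in $\{0,1\}^L$ and let there be no noise. Once Bob's coins are fixed, he can produce at most $2^\ell$ different outputs after hearing at most $\ell$ bits. So for each integer $s\ge1$, he is correct at cost at most $L-s$ with probability at most $2^{-s}$. Summing over $s$, some message satisfies $\mathbb E[\mathbf 1_G\max(L-\text{cost},0)]\le1$. Since $\Pr[G]\ge4/5$, we get $C\ge L-2$. ∎

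## 6 Conclusion

An oblivious adversary with $T$ flips can delay Alice and Bob by $\Omega(T)$ steps, but it cannot make them send $\Omega(T)$ bits. For constant $\gamma$ on a shared channel, they can deliver a message or simulate a protocol at expected cost $(1+\gamma)L+O(\log^2((L+T)/\delta))$, outside a failure event of probability $\delta$. On separate links, the optimal dependence on $T$ is $\sqrt T$ up to logarithmic factors.

Three questions remain. First, we have not closed the gap between $\log T$ and $\log^2T$ on a shared channel. Our meeting conveys $\Theta(\log T)$ bits and uses a fresh pointer for each. Can one pointer serve many bits? Second, our upper bounds assume that the adversary cannot sense when the players transmit. What is possible if it can sense activity but not content? Third, can every node of a network keep its cost polylogarithmic in $T$ while the network runs a multiparty protocol?

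## References

[1] A. Aggarwal, V. Dani, T. P. Hayes, J. Saia. Sending a message with unknown noise. *ICDCN*, 2018. arXiv:1605.04486.

[2] R. Ahlswede, N. Cai. Correlated sources help transmission over an arbitrarily varying channel. *IEEE Transactions on Information Theory*, 1997.

[3] K. A. Bartlett, R. A. Scantlebury, P. T. Wilkinson. A note on reliable full-duplex transmission over half-duplex links. *Communications of the ACM*, 1969.

[4] H. Chen, C. Zheng. Broadcasting competitively against adaptive adversary in multi-channel radio networks. arXiv:2001.03936, 2020.

[5] M. Čagalj, S. Čapkun, R. Rengaswamy, I. Tsigkogiannis, M. Srivastava, J.-P. Hubaux. Integrity (I) codes: message integrity protection and authentication over insecure channels. *IEEE Symposium on Security and Privacy*, 2006.

[6] S. Chen, K. Zeng, P. Mohapatra. Jamming-resistant communication: channel surfing without negotiation. *IEEE ICC*, 2010.

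[7] R. Cramer, Y. Dodis, S. Fehr, C. Padró, D. Wichs. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. *EUROCRYPT*, 2008.

[8] V. Dani, T. P. Hayes, M. Movahedi, J. Saia, M. Young. Interactive communication with unknown noise rate. *Information and Computation*, 2018. arXiv:1504.06316.

[9] E. Fargion, R. Gelles, M. Gupta. Interactive coding with unbounded noise. arXiv:2407.09463, 2024.

[10] G. D. Forney. *Concatenated Codes*. MIT Press, 1966.

[11] R. Gelles, S. Iyer. Interactive coding resilient to an unknown number of erasures. arXiv:1811.02527, 2018.

[12] S. Gilbert, V. King, S. Pettie, E. Porat, J. Saia, M. Young. (Near) optimal resource-competitive broadcast with jamming. *SPAA*, 2014.

[13] V. King, J. Saia, M. Young. Conflict on a communication channel. *PODC*, 2011.

[14] L. J. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 1996.

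[15] M. Strasser, C. Pöpper, S. Čapkun, M. Čagalj. Jamming-resistant key establishment using uncoordinated frequency hopping. *IEEE Symposium on Security and Privacy*, 2008.
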